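\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,fullpage}
\usepackage{enumitem,colonequals}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\title[Short-Memory Adaptive Methods Under Reshuffling]{Short-Memory Adaptive Methods Can Converge Under Random Reshuffling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Adam and its relatives rescale each gradient by a function of the recent gradients, and this can send them to the wrong point. Delaying the rescaling removes the bias for i.i.d.\ sampling, but not for random reshuffling. We give a normalized update, built from the current gradient and the two previous ones, that converges under random reshuffling on smooth finite sums with bounded gradients. The same formula works for every number of samples and every batch size dividing it. On convex problems with a nondegenerate minimizer its mean squared error is $O(1/T)$. This is optimal: a short-memory method that is not stochastic gradient descent up to a telescoping term either fails to converge under reshuffling or has error $\Omega(1/T)$. We also characterize the finite-window preconditioners that can be made unbiased under reshuffling, and we show that they are dense.
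\end{abstract}

\maketitle

\section{Introduction}

In finite-sum minimization, we are given $f_1,\ldots,f_N\colon\R^d\to\R$, and we look for a minimizer, or at least a critical point, of
\[
    f\colonequals\frac1N\sum_{i=1}^N f_i.
\]
We call such a family a \emph{problem} if each $\nabla f_i$ is bounded and Lipschitz and $f$ is bounded below. A problem is \emph{regular} if, in addition, $f$ is convex and there are $x^*\in\R^d$ and $c>0$ with $f(x)-f(x^*)\ge c|x-x^*|^2$ whenever $|x-x^*|\le1$.

At time $t\ge1$, a batch of $B$ indices is selected, and the optimizer receives the average $g_t$ of $\nabla f_i(x_t)$ over the batch. There are three common orders of selection.
\begin{itemize}
\item \emph{Cyclic.} Here $B$ divides $N$. The list $1,\ldots,N$ is cut into $k\colonequals N/B$ batches, and these $k$ steps, called an epoch, are repeated forever.
\item \emph{Random reshuffling.} The same, except that the list is put in a new, independent, uniformly random order for each epoch.
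\item \emph{I.i.d.} All indices are independent and uniform. In this case we set $k\colonequals1$.
\end{itemize}
Random reshuffling is the usual choice in multi-epoch training. We study the following class of optimizers.

\begin{definition}[\textbf{Short-Memory Rule}]\label{ruledef}
A \emph{rule} is a real function $F$ of a bounded real sequence $u=(u_0,u_1,\ldots)$ with the following property. For every $G>0$ there are $C<\infty$ and $\kappa\in(0,1)$ such that
\begin{equation}\label{short}
    |F(u)-F(u')|\le C\sum_{l\ge0}\kappa^l|u_l-u_l'|
\end{equation}
for all sequences $u,u'$ with entries in $[-G,G]$. The rule has a \emph{finite window} if it depends on finitely many entries. Given $x_1\in\R^d$ and step sizes $\alpha_1\ge\alpha_2\ge\cdots>0$, its iterates are
\begin{equation}\label{iter}
    x_{t+1}\colonequals x_t-\alpha_th_t,\qquad h_t\colonequals F(g_t,g_{t-1},g_{t-2},\ldots),\qquad\forall\,t\ge1,
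\end{equation}
where $F$ acts on each coordinate separately and $g_t\colonequals0$ for $t\le0$. The rule is \emph{adaptive} if $s\mapsto F(s,s,s,\ldots)$ is not linear.
\end{definition}

A rule does not know $N$, $B$, or where an epoch begins. We call the step sizes \emph{standard} if $\alpha_t=\alpha(t+t_0)^{-\gamma}$ with $\alpha>0$, $t_0\ge0$ and $0<\gamma\le1$.

\begin{remark}
With $\eps>0$ and without bias correction, Adam \cite{kingma}, RMSProp, NAdam and AdaMax are adaptive rules for all $\beta_1,\beta_2\in[0,1)$. A rule of the form
\begin{equation}\label{delayed}
    h_t=\beta_1h_{t-1}+(1-\beta_1)\,g_t\,K(g_{t-1},g_{t-2},\ldots),\qquad h_0=0,
\end{equation}
will be called a \emph{delayed rule} with preconditioner $K$ and momentum $\beta_1\in[0,1)$. Up to its initialization, ADOPT \cite{adopt} is the delayed rule with
\begin{equation}\label{adoptdef}
    K(u_1,u_2,\ldots)\colonequals\frac1{\max(\sqrt v,\eps)},\qquad v\colonequals(1-\beta_2)\sum_{l\ge1}\beta_2^{\,l-1}u_l^2 .
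\end{equation}
\end{remark}

Reddi, Kale and Kumar showed that Adam can converge to the wrong point. They concluded that ``any algorithm that relies on an essentially fixed sized window of past gradients to scale the gradient updates will suffer from this problem'' \cite[Section 6]{reddi}. Heilman and Mohanty recently found that three functions are enough to defeat Adam for all values of its parameters.

\begin{theorem}[{\cite[Theorems 5.1 and A.1]{hm}}]\label{hmthm}
Let $\beta_1,\beta_2\in[0,1)$, $\eps\ge0$ and $\alpha_t=\alpha/\sqrt t$, and use either the cyclic or the i.i.d.\ order with $B=1$. For some $\delta>0$, projected Adam on $[-1,1]$, applied to the linear functions with slopes $2+\delta,-1,-1$, converges almost surely to the maximizer of their sum.
\end{theorem}

In the cyclic order they extend this to AdamW, NAdam, Adan, AdaMax and Muon, and they contrast these methods with those that have long-term memory. One is led to ask whether short memory by itself forces an adaptive method to fail.

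In the i.i.d.\ order it does not. A delayed preconditioner is independent of the current batch, and this is the idea behind AdaShift \cite{adashift}, Delayed Adam \cite{savarese} and ADOPT. Under reshuffling the independence is lost, since the earlier batches of an epoch constrain the later ones. The authors of \cite{adopt} observed that ADOPT with $\beta_1=\beta_2=0$ then fails on a three-slope example of the same kind. We know of no earlier adaptive rule that converges under reshuffling on all problems, or even on all regular ones.

\subsection{Our Contribution}

We construct such a rule. Fix $\eps>0$, let $s_t\colonequals\sqrt{g_t^2+\eps^2}$, and use in \eqref{delayed} the preconditioner
\begin{equation}\label{rule}
    K(g_{t-1},g_{t-2})\colonequals\frac{5}{2s_{t-1}}-\frac{3}{2s_{t-2}}
    +\frac{(g_{t-1}-g_{t-2})^2}{2s_{t-1}s_{t-2}(s_{t-1}+s_{t-2})}.
\end{equation}
As with Adam, the update depends on the scale of the gradients only through $\eps$. A constant gradient $g$ produces the update $g/\sqrt{g^2+\eps^2}$, so the rule is adaptive.

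\begin{theorem}[Main]\label{thm:main}
Let $\beta_1\in[0,1)$ and $\eps>0$. Run \eqref{delayed} with the preconditioner \eqref{rule} and standard step sizes, on any problem and from any $x_1$. Use random reshuffling with any $B$ dividing $N$, or the i.i.d.\ order with any $B$.
\begin{enumerate}[label=(\roman*)]
\item If $\gamma>1/2$, then $\nabla f(x_t)\to0$ almost surely.
\item If $\gamma=1/2$, then $\min_{t\le T}\E|\nabla f(x_t)|^2=O(T^{-1/2}\log T)$.
\item If the problem is regular, $\gamma=1$ and $\alpha$ is large enough, then $\E|x_T-x^*|^2=O(1/T)$.
\end{enumerate}
\end{theorem}

No parameter of the rule has to be tuned to the problem. The implied constants may depend on the problem, including $N$.

On smooth strongly convex sums, stochastic gradient descent (SGD) gains from reshuffling: for fixed $N$ its squared error is of order $1/T^2$ rather than $1/T$ \cite{gop,haochen}. Our second theorem says that every adaptive rule loses this gain, so that (iii) is optimal. It also says that the cyclic order cannot be added to Theorem \ref{thm:main}. Write $\tau u\colonequals(u_1,u_2,\ldots)$. We call $F$ \emph{SGD-like} if
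\begin{equation}\label{sgdlike}
    F(u)=c\,u_0+W(\tau u)-W(u)
\end{equation}
for some $c\in\R$ and some $W$ that is bounded on uniformly bounded sets of sequences. The terms $W$ telescope in time, as happens for SGD with momentum. An SGD-like rule has $F(s,s,\ldots)=cs$, so it is not adaptive.

\begin{theorem}\label{thm:lower}
Let $F$ be a rule that is not SGD-like. Let $d=B=1$.
\begin{enumerate}[label=(\roman*)]
\item In the cyclic order, there is a regular problem on which $x_t\not\to x^*$, for every $x_1$ and all standard step sizes.
\item Under random reshuffling, there is a regular problem on which one of the following holds. Either $\P(x_t\to x^*)=0$ for every $x_1$ and all standard step sizes, or there are $c,\bar\alpha>0$ such that, starting from $x_1=x^*+1$,
\[
    \E|x_T-x^*|^2\ge\frac cT
\]
for every $T\ge1$ and all step sizes $\bar\alpha\ge\alpha_1\ge\alpha_2\ge\cdots>0$, which may depend on $T$.
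\end{enumerate}
\end{theorem}

We next determine which preconditioners are compatible with reshuffling. Given $y\in\R^N$ with mean $\bar y$, let $\xi_t$ be the average of $y_i$ over the batch at time $t$. Extend the order to all $t\in\Z$, with $\{1,\ldots,k\}$ being an epoch. The \emph{drift} of $F$ is
\begin{equation}\label{drift}
    \Phi(y)\colonequals\frac1k\sum_{t=1}^k\E F(\xi_t,\xi_{t-1},\ldots).
\end{equation}
We call $F$ \emph{unbiased}, for a given order, $N$ and $B$, if $\Phi(y)=0$ whenever $\bar y=0$. This is necessary for convergence (Lemma \ref{lem:biased}).

Below, $\mu$ denotes a finitely supported probability measure on $\R$, and $m(\mu)$ is its mean. For a function $K$ of $r$ variables, let $p_K(\mu)\colonequals\int K\,d\mu^{\otimes r}$. We call $K$ \emph{neutral} if
\begin{equation}\label{neutral}
    \int(u_1+\cdots+u_r)K(u)\,d\mu^{\otimes r}(u)=0\qquad\text{whenever }m(\mu)=0.
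\end{equation}
The integral in \eqref{neutral} is the derivative of $p_K(\mu_\theta)$ at $\theta=0$, where $\mu_\theta(ds)\propto e^{\theta s}\mu(ds)$. So neutrality is a property of $p_K$: the mean step size is stationary under exponential tilting of centered noise.

\begin{theorem}\label{thm:class}
\begin{enumerate}[label=(\roman*)]
\item A finite-window rule $F$ is unbiased in the i.i.d.\ order, for $B=1$ and all $N$, if and only if $p_F=m\cdot p_K$ for some locally Lipschitz $K$.
\item For a locally Lipschitz $K\colon\R^r\to\R$, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item Some finite-window rule with $p_F=m\cdot p_K$ is unbiased under random reshuffling for $B=1$ and all large $N$.
\item $K$ is neutral.
\item Some finite-window delayed rule with $p_F=m\cdot p_K$ is unbiased under random reshuffling for all $N,B$ with $N/B$ large enough.
\end{enumerate}
\end{enumerate}
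\end{theorem}

Part (i) is a theorem of Hoeffding \cite{hoeffding} in different language. It says that, as far as the drift is concerned, delaying is the only repair in the i.i.d.\ order. Part (ii) says that reshuffling imposes exactly one more condition. Neutral preconditioners turn out to be dense, which gives the second half of our last theorem.

\begin{theorem}\label{thm:adopt}
\begin{enumerate}[label=(\roman*)]
\item Let $\beta_1,\beta_2\in[0,1)$, $\eps>0$, $N\ge3$ and $B=1$. There is a regular problem on which ADOPT under random reshuffling has $\P(x_t\to x^*)=0$, for all standard step sizes.
\item Let $K_0$ be any positive preconditioner satisfying \eqref{short}, such as \eqref{adoptdef}. Let $G,\eta>0$. There are $L<\infty$ and a finite-window preconditioner $\Pi$, with $|\Pi-K_0|\le\eta$ on sequences bounded by $G$, for which the conclusions of Theorem \ref{thm:main} hold whenever all $|\partial_jf_i|\le G$ and, under reshuffling, $N/B\ge L$.
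\end{enumerate}
\end{theorem}

\subsection{Outline of Proof of Theorem \texorpdfstring{\ref{thm:main}}{Main}}

\begin{itemize}
\item Let $Q(s)\colonequals(s^2+\eps^2)^{-1/2}$. Write \eqref{rule} as $P(g_{t-1},g_{t-2})+2Q(g_{t-1})-2Q(g_{t-2})$. Then $P$ is symmetric and $(u+v)P(u,v)=uQ(v)+vQ(u)$.
\item Suppose that $\bar y=0$. An epoch sums to zero, so inside an epoch the current gradient can be replaced, in expectation, by a negative multiple of the sum of the two previous ones.
\item By the identity for $P$, the total bias of the $P$ term over an epoch is $-2\E[\xi_1Q(\xi_2)]$. The coefficient does not depend on the length of the epoch.
\item An epoch of any length has one more pair of times at distance one than at distance two. So the $Q$ terms contribute $+2\E[\xi_1Q(\xi_2)]$, and the bias cancels.
\item For general $y$, the drift is a positive multiple of $\bar y$. An averaging lemma then shows that $f$ is a Lyapunov function.
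\end{itemize}

\subsection{Organization}

Section \ref{secdrift} computes the drift and Section \ref{secavg} proves the averaging lemma. They are combined in Section \ref{secmain} to prove Theorem \ref{thm:main}. Theorem \ref{thm:lower} is proved in Section \ref{seclower}, and Theorem \ref{thm:class} in Section \ref{secclass}. Section \ref{secrms} gives explicit versions of \eqref{rule} that normalize by a root mean square over a longer window. Theorem \ref{thm:adopt} is proved in Section \ref{secadopt}.

\subsection{Further Discussion and Related Work}

\subsubsection{The bias of Adam}
Our starting point is the argument of \cite{hm}, which computes the drift of a given method on the zero-sum slopes $2,-1,-1$ and finds it nonzero. We treat the vanishing of the drift on all zero-sum data as an equation for the method. In the i.i.d.\ order, the drift of Adam is, up to sign, the Adam vector field of Dereich and Jentzen \cite{dj}, and any limit of Adam is a zero of that field \cite{djk}. An and Huo \cite{anhuo} study how adaptive optimizers are displaced by dependent data in policy evaluation, and they propose a remedy that uses two runs.

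\subsubsection{Convergence through longer memory}
Zhang, Chen, Shi, Sun and Luo \cite{zhang} prove that Adam under reshuffling approaches a neighborhood of the critical points when $\beta_2$ exceeds a threshold depending on the problem. The convergence is exact under a strong growth condition. AMSGrad \cite{reddi} keeps a running maximum over the whole past, and Anon \cite{anon} lets its step multiplier grow only at geometrically spaced times. One can also remove the bias by holding the preconditioner fixed for a whole epoch, but then the memory grows with $N$. In Theorem \ref{thm:main} the preconditioner remembers two steps, whatever the problem.

\subsubsection{Tools}
Lemma \ref{lem:avg} uses the martingale decomposition of Gordin \cite{gordin}, in the way that is customary in stochastic approximation \cite{bmp}. Lemma \ref{lem:cyclic} is an elementary statement of the type of Liv\v sic's theorem \cite{livsic}. Lemma \ref{lem:divide} is due to Hoeffding \cite{hoeffding}; we include a proof because we need Lipschitz regularity. The corrections in Section \ref{secclass} are a form of Richardson extrapolation.

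\subsubsection{Limitations}
The factor \eqref{rule} can be negative on individual steps, although the one in Theorem \ref{thm:adopt}(ii) is positive for small $\eta$. Our updates are not bounded uniformly in the size of the gradients, and Remark \ref{rem:sharp} shows that this cannot be avoided with a finite window. Exact cancellation uses that the batch gradients of an epoch, evaluated at one point, average to the full gradient. We make no claim about empirical performance.

\section{The Drift Under Reshuffling}\label{secdrift}

Let $Q(u)\colonequals(u^2+\eps^2)^{-1/2}$. For $u,v\in\R$, put $a\colonequals1/Q(u)$, $b\colonequals1/Q(v)$ and
\[
    P(u,v)\colonequals\frac1{2a}+\frac1{2b}+\frac{(u-v)^2}{2ab(a+b)}.
\]
Then $P$ is smooth and symmetric, and \eqref{rule} reads $K(u,v)=P(u,v)+2Q(u)-2Q(v)$. Since $Q(v)-Q(u)=(u^2-v^2)/(ab(a+b))$,
\begin{equation}\label{Pid}
    (u+v)P(u,v)=\frac{u+v}2\bigl(Q(u)+Q(v)\bigr)+\frac{u-v}2\bigl(Q(v)-Q(u)\bigr)=uQ(v)+vQ(u).
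\end{equation}
Since $|u-v|\le a+b$,
\begin{equation}\label{Pbd}
    \tfrac12\bigl(Q(u)+Q(v)\bigr)\le P(u,v)\le Q(u)+Q(v).
\end{equation}

We use three properties of reshuffling. Different epochs are independent and identically distributed, $(\xi_1,\ldots,\xi_k)$ is exchangeable, and
\begin{equation}\label{sum}
    \xi_1+\cdots+\xi_k=k\bar y.
\end{equation}
In every order, the summand in \eqref{drift} is $k$-periodic in $t$. Delaying the output of a rule therefore leaves its drift unchanged. Consequently the drift of \eqref{delayed} does not depend on $\beta_1$, and we always compute it with $\beta_1=0$.

\begin{lemma}\label{lem:drift}
Let $y\in\R^N$ and $q\colonequals\E Q(\xi_1)$. Under random reshuffling, and in the i.i.d.\ order, the delayed rule with preconditioner \eqref{rule} has drift
\[
    \Phi(y)=w\,\bar y\qquad\text{for some }w\in[q,4q].
\]
\end{lemma}

\begin{proof}
In the i.i.d.\ order, and under reshuffling with $k=1$, the $\xi_t$ are i.i.d.\ with mean $\bar y$. Then $\Phi(y)=\bar y\,\E P(\xi_1,\xi_0)$, and \eqref{Pbd} finishes the proof.

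Now consider reshuffling with $k\ge2$. Note that $\xi_0$ and $\xi_{-1}$ belong to the previous epoch. Define
\[
    p\colonequals\E P(\xi_1,\xi_2),\qquad p'\colonequals\E P(\xi_1,\xi_0),\qquad \chi\colonequals\E[\xi_1Q(\xi_2)].
\]
We compute $A_t\colonequals\E[\xi_tP(\xi_{t-1},\xi_{t-2})]$. By independence, $A_1=\bar yp$. Since $\xi_1$ and $\xi_0$ are i.i.d.\ and $P$ is symmetric,
\[
    \E[\xi_1P(\xi_1,\xi_0)]=\tfrac12\E[(\xi_1+\xi_0)P(\xi_1,\xi_0)]\stackrel{\eqref{Pid}}{=}\bar yq.
\]
Hence, by exchangeability,
\[
    A_2=\frac{\E[(\xi_2+\cdots+\xi_k)P(\xi_1,\xi_0)]}{k-1}\stackrel{\eqref{sum}}{=}\bar y\,\frac{kp'-q}{k-1}.
\]
By exchangeability again,
\[
    \sum_{t=3}^kA_t=\E[(\xi_3+\cdots+\xi_k)P(\xi_1,\xi_2)]\stackrel{\eqref{sum}\wedge\eqref{Pid}}{=}k\bar yp-2\chi,
\]
which also holds for $k=2$, when the sums are empty. For the $Q$ terms,
\[
    \sum_{t=1}^k\E[\xi_tQ(\xi_{t-l})]=l\,\bar yq+(k-l)\chi,\qquad l=1,2,
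\]
so together they contribute $2\chi-2\bar yq$. The terms in $\chi$ cancel, and we are left with
\[
    k\Phi(y)=\bar y\Big[(k+1)p-2q+\frac{kp'-q}{k-1}\Big].
\]
By \eqref{Pbd}, $p$ and $p'$ lie in $[q,2q]$. So the bracket lies between $kq$ and $(2k+3)q\le4kq$.
\end{proof}

\begin{remark}
The computation remains valid for $\eps=0$ if no batch mean vanishes. For the slopes $2,-1,-1$ of \cite{hm}, with $B=1$, we get $K(2,2)=K(2,-1)=\frac12$, $K(-1,2)=\frac52$ and $K(-1,-1)=1$. The expected updates at the three steps of an epoch are $0$, $\frac13$ and $-\frac13$.
\end{remark}

\section{An averaging lemma}\label{secavg}

Fix a rule, a problem, and one of the three orders. Let $\omega_n$ list the batches of epoch $n\in\Z$. The $\omega_n$ are i.i.d.\ with finitely many values, and they are constant in the cyclic order. Let $\F_n\colonequals\sigma(\omega_j\colon j\le n)$, and let $G_t(x)$ be the gradient of the batch at time $t$, evaluated at $x$. The total update over epoch $n$, with the iterate frozen at $x$, and its mean are
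\[
    Z_n(x)\colonequals\sum_{t=(n-1)k+1}^{nk}F\bigl(G_t(x),G_{t-1}(x),\ldots\bigr),\qquad z(x)\colonequals\E Z_n(x).
\]
By \eqref{drift}, the $j$-th coordinate of $z$ is
\begin{equation}\label{zphi}
    z_j(x)=k\,\Phi\bigl(\partial_jf_1(x),\ldots,\partial_jf_N(x)\bigr).
\end{equation}
In this section, $C<\infty$ and $\kappa\in(0,1)$ do not depend on $x_1$ or on the step sizes, and $C$ may change from line to line.

By \eqref{short}, we have $|h_t|\le C$, and $Z_n$ and $z$ are bounded and Lipschitz in $x$. Also, changing all $\omega_i$ with $i\le n$ changes $Z_{n+j}(x)$ by at most $C\kappa^j$. So we may define
\begin{equation}\label{UD}
\begin{aligned}
    U_n(x)&\colonequals\sum_{j\ge1}\bigl(\E[Z_{n+j}(x)\mid\F_n]-z(x)\bigr),\\
    D_n(x)&\colonequals Z_n(x)-z(x)+U_n(x)-U_{n-1}(x).
\end{aligned}
\end{equation}
These are bounded continuous functions of $(x,\omega_n,\omega_{n-1},\ldots)$, the same functions for each $n$, and $\E[D_n(x)\mid\F_{n-1}]=0$. Moreover,
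\begin{equation}\label{holder}
    |U_n(x)-U_n(x')|+|D_n(x)-D_n(x')|\le C|x-x'|^\nu
\end{equation}
with $\nu=1/2$, because the $j$-th term of $U_n$ varies by at most $C\min(\kappa^j,|x-x'|)\le C\kappa^{j/2}|x-x'|^{1/2}$.

For a delayed rule whose preconditioner has a finite window, \eqref{holder} holds with $\nu=1$. Indeed, such a rule is an average, with weights $(1-\beta_1)\beta_1^l$, of a finite-window rule delayed by $l$ steps. Only the delays $l\ge j-C$ contribute to the $j$-th term of $U_n$, so its Lipschitz constant decays exponentially in $j$.

For $n\ge1$, let $X_n\colonequals x_{(n-1)k+1}$ and $a_n\colonequals\alpha_{(n-1)k+1}$. For $n\le0$, let $a_n\colonequals1$.

\begin{lemma}\label{lem:avg}
There are $\F_{n-1}$-measurable $Y_n$ such that $|x_t-Y_n|\le Ca_n$ for all $t$ in epoch $n\ge1$, and
\begin{equation}\label{Yrec}
    Y_{n+1}=Y_n-a_nz(X_n)-a_nD_n(X_n)+r_n,
\end{equation}
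where
\begin{equation}\label{rem}
    |r_n|\le C\Big(a_n-a_{n+1}+a_n^{1+\nu}+a_n\sum_{j\ge0}\kappa^ja_{n-j}\Big).
\end{equation}
\end{lemma}

\begin{proof}
Let $s$ lie in epoch $n-j$, where $j\ge0$. Then $|g_s-G_s(X_n)|\le C(a_n+\cdots+a_{n-j})$. For $s\ge1$ this follows from $|h_t|\le C$, and for $s\le0$ it follows from $a_{n-j}=1$. By \eqref{short}, for $t$ in epoch $n$,
\[
    \bigl|h_t-F\bigl(G_t(X_n),G_{t-1}(X_n),\ldots\bigr)\bigr|\le C\sum_{j\ge0}\kappa^ja_{n-j}.
\]
Also $0\le a_n-\alpha_t\le a_n-a_{n+1}$. Summing \eqref{iter} over the epoch gives $X_{n+1}=X_n-a_nZ_n(X_n)+r_n'$, where $r_n'$ satisfies \eqref{rem}.

Put $Y_n\colonequals X_n-a_nU_{n-1}(X_n)$. By \eqref{UD}, equation \eqref{Yrec} holds with
\[
    r_n=r_n'+a_nU_n(X_n)-a_{n+1}U_n(X_{n+1}).
\]
Now use \eqref{holder} and $|X_{n+1}-X_n|\le Ca_n$.
\end{proof}

For $y\in\R^N$ with $\bar y=0$, we will use the test problem
\begin{equation}\label{test}
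    f_i(x)\colonequals y_ix+\sqrt{1+x^2},\qquad x\in\R.
\end{equation}
It is regular, with $x^*=0$ and $f_i'(0)=y_i$.

\begin{lemma}\label{lem:biased}
If $\bar y=0$ and $\Phi(y)\ne0$, then $\P(x_t\to0)=0$ on the problem \eqref{test}, for every $x_1$ and all standard step sizes.
\end{lemma}

\begin{proof}
Let $A_n\colonequals a_1+\cdots+a_n$, so that $A_n\to\infty$. By \eqref{rem}, $r_n=o(a_n)$. Since $\sum_na_n^2/A_n^2<\infty$, the strong law for martingales gives $\sum_{j=1}^na_jD_j(X_j)=o(A_n)$ almost surely. On the event $x_t\to0$, equation \eqref{Yrec} then gives $Y_{n+1}=-(z(0)+o(1))A_n$ almost surely. This contradicts $Y_n\to0$, since $z(0)=k\Phi(y)\ne0$.
\end{proof}

\section{Main theorem}\label{secmain}

By Lemma \ref{lem:drift}, the preconditioner \eqref{rule} satisfies the hypothesis of the next theorem with $w=(G^2+\eps^2)^{-1/2}$. So Theorem \ref{thm:main} is a special case of it.

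\begin{theorem}\label{thm:conv}
Fix a delayed rule whose preconditioner has a finite window, an order, a batch size, and a problem with all $|\partial_jf_i|\le G$. Suppose that for some $w>0$,
\begin{equation}\label{sign}
    \bar y\,\Phi(y)\ge w\,\bar y^2,\qquad\forall\,y\in[-G,G]^N.
\end{equation}
Then conclusions (i), (ii) and (iii) of Theorem \ref{thm:main} hold.
\end{theorem}

\begin{proof}
In this proof, $C$ may depend on $x_1$ and on the step sizes. We have $\nu=1$. For standard step sizes, $a_n-a_{n+1}=O(n^{-\gamma-1})=O(a_n^2)$ and $\sum_j\kappa^ja_{n-j}=O(a_n)$. So $|r_n|\le Ca_n^2$.

By \eqref{zphi} and \eqref{sign}, $\langle\nabla f(x),z(x)\rangle\ge kw|\nabla f(x)|^2$ for all $x$. Since $\nabla f$ and $z$ are bounded and Lipschitz, and $|X_n-Y_n|\le Ca_n$, equation \eqref{Yrec} gives
\begin{equation}\label{descent}
    f(Y_{n+1})\le f(Y_n)-kwa_n|\nabla f(Y_n)|^2+a_n\zeta_n+Ca_n^2.
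\end{equation}
Here $\zeta_n\colonequals-\langle\nabla f(Y_n),D_n(X_n)\rangle$ is bounded and $\E[\zeta_n\mid\F_{n-1}]=0$. Take expectations and sum. Since $f$ is bounded below and $|X_n-Y_n|\le Ca_n$,
\begin{equation}\label{summed}
    \sum_{n=1}^Ma_n\E|\nabla f(X_n)|^2\le C\Big(1+\sum_{n=1}^Ma_n^2\Big),\qquad\forall\,M\ge1.
\end{equation}
For $\gamma=1/2$, this proves (ii).

For $\gamma>1/2$, \eqref{summed} shows that $\sum_na_n|\nabla f(X_n)|^2<\infty$ almost surely. Since $\sum_na_n=\infty$, we get $\liminf_n|\nabla f(X_n)|=0$. Also $|\nabla f(X_{n+1})-\nabla f(X_n)|\le Ca_n$. So for any $\delta>0$, each late upcrossing of $[\delta,2\delta]$ by $|\nabla f(X_n)|$ adds at least $\delta^3/C$ to the series, and there are finitely many of them. Hence $\nabla f(X_n)\to0$. The moves within an epoch tend to zero, which proves (i).

Finally, suppose that the problem is regular, and subtract a constant so that $f(x^*)=0$. By convexity, $f(x)\ge c\min(|x-x^*|^2,|x-x^*|)$ and $|\nabla f(x)|\,|x-x^*|\ge f(x)$. Thus there is $c_1>0$, depending only on $f$, with
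\begin{equation}\label{growth}
    |\nabla f(x)|^2\ge c_1\min(f(x),1),\qquad c_1|x-x^*|^2\le e^{f(x)}-1,\qquad\forall\,x\in\R^d.
\end{equation}
Let $V_n\colonequals\E e^{f(Y_n)}-1$. Exponentiate \eqref{descent}, expand to second order in $a_n$, and use $e^s\min(s,1)\ge e^s-1$ for $s\ge0$. This gives
\[
    V_{n+1}\le(1-kwc_1a_n+Ca_n^2)V_n+Ca_n^2.
\]
If $\gamma=1$, then $kna_n\to\alpha$. So if $\alpha>2/(wc_1)$, we have $V_{n+1}\le(1-2/n)V_n+C/n^2$ for large $n$, and $V_n=O(1/n)$ by induction. Now (iii) follows from \eqref{growth} and $|x_t-Y_n|\le Ca_n$.
\end{proof}

\section{The Lower Bound}\label{seclower}

SGD is fast under reshuffling because its frozen update over an epoch does not depend on the permutation. We will show that an unbiased rule whose noise cancels in this way must be unbiased in the cyclic order as well. That leaves very few rules.

\begin{lemma}\label{lem:cyclic}
If $F$ is unbiased in the cyclic order for $B=1$ and all $N$, then $F$ is SGD-like.
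\end{lemma}

\begin{proof}
Taking $y=0$ gives $F(0)=0$. For a finite word $y$, feed the rule with zeros, then $y$, then zeros forever. Let $R(y)$ be the sum of all its outputs, which converges by \eqref{short}. Write $0^j$ for $j$ zeros. By \eqref{short}, for any words $y,y'$,
\[
    R(y)=\lim_{j\to\infty}(\mathrm{length}(y)+j)\,\Phi(y0^j),\qquad R(y)+R(y')=\lim_{j\to\infty}R(y0^jy').
\]
The first identity shows that $R$ vanishes on words with sum zero. The second, with $y'$ the single letter $-\sum_iy_i$, then shows that $R(y)$ depends only on $\sum_iy_i$. This function of the sum is additive by the second identity, and continuous by \eqref{short}. So $R(y)=c\sum_iy_i$ for some $c\in\R$.

Let $W(u)\colonequals\sum_{j\ge1}F(0^j,u_0,u_1,\ldots)$. The series converges uniformly on uniformly bounded sets. If $u$ has finitely many nonzero entries, the formula for $R$ says that
\[
    \sum_{j\ge0}F(\tau^ju)+W(u)=c\sum_{j\ge0}u_j.
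\]
Subtracting the same identity for $\tau u$ gives \eqref{sgdlike}. Truncating $u$ and using \eqref{short} extends \eqref{sgdlike} to all bounded $u$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
By Lemma \ref{lem:cyclic}, there is $y$ with $\bar y=0$ whose cyclic drift is nonzero. Lemma \ref{lem:biased} gives (i). If $F$ is biased under reshuffling for some $N$, the same lemma gives the first alternative in (ii). So we assume that $F$ is unbiased under reshuffling, and we run it on the problem \eqref{test} built from this $y$. Then $z(0)=0$, and hence $|z(x)|\le C|x|$. We write $\|\cdot\|$ for the $L^2(\P)$ norm.

\textbf{Step 1. The noise does not cancel.} We claim that $\sigma\colonequals\|D_n(0)\|>0$. Otherwise $D_n(0)$ is a continuous function of $(\omega_n,\omega_{n-1},\ldots)$ that vanishes almost everywhere for a measure of full support, so it vanishes identically. Evaluate it at the sequence in which every $\omega_j$ is the identity permutation. There $U_n(0)=U_{n-1}(0)$, so \eqref{UD} gives $Z_n(0)=0$. But this value of $Z_n(0)$ is $N$ times the cyclic drift of $y$, a contradiction.

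\textbf{Step 2. Choosing a final stretch of epochs.} Let $\theta\in(0,1/2)$ be a small constant depending only on $F$ and $y$. The constants $C$ below do not depend on $\theta$, $T$ or the step sizes. Put $\ell\colonequals\lceil4/\theta\rceil$ and $\bar\alpha\colonequals\theta/(4\ell+2)$. Let $T$ lie in epoch $M$. We may assume that $\|x_T\|\le\theta$, since otherwise the bound holds with $c=\theta^2$. As $x_1=1$, we then have $1-\theta\le C(\bar\alpha+\sum_{n=1}^{M-1}a_n)$. So $\sum_{n=1}^{M-1}a_n>\theta$ if $\theta$ is small.

We claim that there is $n_0$ with $1\le n_0<M$ such that
\begin{equation}\label{stretch}
    \frac\theta2\le\sum_{n=n_0}^{M-1}a_n\le\theta,\qquad a_{n_0}\le\sqrt\theta\,v,\qquad\text{where }v^2\colonequals\sum_{n=n_0}^{M-1}a_n^2.
\end{equation}
Let $a_n'\colonequals a_n1_{\{n<M\}}$. Let $n_1\ge1$ be the least index with $\sum_{n\ge n_1}a_n'\le\theta$. This sum exceeds $\theta-\bar\alpha$. Let $n_0$ be the first of $n_1,n_1+\ell,n_1+2\ell,\ldots$ with $a'_{n_0+\ell}\ge a'_{n_0}/2$. Before $n_0$ the terms halve every $\ell$ steps, so $\sum_{n_1\le n<n_0}a_n'\le2\ell\bar\alpha$. This proves the first part of \eqref{stretch}. The second part follows from $v^2\ge\ell a_{n_0}^2/4$.

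By \eqref{stretch} and the Cauchy--Schwarz inequality,
\begin{equation}\label{vbd}
    \frac{\theta}{2\sqrt T}\le v\le\theta,\qquad\sum_{n=n_0}^{M-1}a_n^{3/2}\le\sqrt\theta\,v.
\end{equation}
In the last term of \eqref{rem}, use $a_na_{n-j}\le a_{n-j}^2$ if $n-j\ge n_0$, and $a_na_{n-j}\le a_{n_0}$ otherwise. We obtain
\[
    \sum_{n=n_0}^{M-1}|r_n|\le C\bigl(a_{n_0}+\sqrt\theta\,v+v^2\bigr)\le C\sqrt\theta\,v.
\]

\textbf{Step 3. The noise of the final stretch survives.} Let $H_n\colonequals\sum_{j=n_0}^{n-1}a_jD_j(X_j)$. By Lemma \ref{lem:avg} and Step 2,
\begin{equation}\label{final}
    \Big|X_n-X_{n_0}+H_n+\sum_{j=n_0}^{n-1}a_jz(X_j)\Big|\le C\sqrt\theta\,v,\qquad n_0\le n\le M.
\end{equation}
Let $\rho\colonequals\|X_{n_0}\|$ and $\rho^*\colonequals\max_{n_0\le n\le M}\|X_n\|$. Since $\|H_n\|\le Cv$ and $|z(x)|\le C|x|$, \eqref{final} gives $\rho^*\le\rho+Cv+C\theta\rho^*$. So $\rho^*\le C(\rho+v)$ for small $\theta$.

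For $n_0\le j\le M$ we also have $\|X_j\|\le\|x_T\|+C\theta\le C\theta$. By \eqref{holder} and Step 1, $\|D_j(X_j)\|\ge\sigma-C\sqrt\theta\ge\sigma/2$. The increments of $H_n$ are orthogonal to each other and to $X_{n_0}$, so
\[
    \|X_{n_0}-H_M\|^2\ge\rho^2+\sigma^2v^2/4.
\]
Now use \eqref{final} with $n=M$, together with $|x_T-X_M|\le Ca_{n_0}$. For $\theta$ small enough,
\[
    \|x_T\|\ge\sqrt{\rho^2+\sigma^2v^2/4}-C\sqrt\theta\,(\rho+v)\ge\frac{\sigma v}{8}\stackrel{\eqref{vbd}}{\ge}\frac{\sigma\theta}{16\sqrt T}.\qedhere
\]
\end{proof}

\section{Unbiased Rules}\label{secclass}

We now prove Theorem \ref{thm:class}. For a vector $u$, let $u_{-i}$ be $u$ with its $i$-th entry deleted, and let $S(u)$ be the sum of its entries. Let $F^{\rm sym}$ be the average of $F$ over all permutations of its variables.

\begin{lemma}[\cite{hoeffding}]\label{lem:divide}
Let $F\colon\R^L\to\R$ be locally Lipschitz, with $p_F(\mu)=0$ whenever $m(\mu)=0$. Then there is a symmetric, locally Lipschitz $P\colon\R^{L-1}\to\R$ such that
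\begin{equation}\label{divide}
    F^{\rm sym}(u)=\frac1L\sum_{i=1}^Lu_iP(u_{-i}),\qquad\forall\,u\in\R^L.
\end{equation}
In particular, $p_F=m\cdot p_P$.
\end{lemma}

\begin{proof}
Let $\mathcal A\subset\R$ be a finite set containing $\pm1$. For $\mu$ supported on $\mathcal A$, the number $p_F(\mu)$ is a homogeneous polynomial of degree $L$ in the masses of $\mu$. It vanishes on a relatively open subset of the hyperplane $m=0$, so it is divisible by the linear form $m$. The quotient equals $p_P$ for a unique symmetric $P$ on $\mathcal A^{L-1}$. By uniqueness, these functions agree as $\mathcal A$ grows. Comparing coefficients gives \eqref{divide}.

Let $P_j$ be $P$ with $j$ of its variables set to $1$. Setting $j+1$ variables to $1$ in \eqref{divide} gives
\[
    (j+1)P_j(u)=L\,F^{\rm sym}(1,\ldots,1,u)-\sum_iu_iP_{j+1}(u_{-i}).
\]
As $P_{L-1}$ is a constant, downward induction shows that $P_0=P$ is locally Lipschitz.
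\end{proof}

Next we see how the drift depends on which past gradients a preconditioner reads. For $K\colon\R^r\to\R$ and integers $a,b\ge1$, define the version of $K$ with lag $a$ and spacing $b$ by
\[
    K[a,b](u_1,u_2,\ldots)\colonequals K(u_a,u_{a+b},\ldots,u_{a+(r-1)b}).
\]
Under reshuffling with $k\ge r+1$, let
\[
    \overline K\colonequals\E K(\xi_1,\ldots,\xi_r),\qquad\widehat K\colonequals\E[\xi_{r+1}K(\xi_1,\ldots,\xi_r)].
\]
Summing over the $k-r$ remaining positions of the epoch and using \eqref{sum}, we get
\begin{equation}\label{hat}
    (k-r)\widehat K=k\bar y\,\overline K-\overline{SK}.
\end{equation}

\begin{lemma}\label{lem:affine}
Under random reshuffling, with $k\ge r+1$ and $k\ge a+(r-1)b$, the delayed rule with preconditioner $K[a,b]$ satisfies
\begin{equation}\label{affine}
    k\Phi(y)=k\widehat K+a\,(\bar y\,\overline K-\widehat K)+b\,C_K,
\end{equation}
where $C_K$ depends on $K$, $y$ and $B$, but not on $a$ or $b$.
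\end{lemma}

\begin{proof}
For $1\le t\le k$, the $r+1$ times $t,\,t-a,\,t-a-b,\ldots,\,t-a-(r-1)b$ lie in the current epoch or the previous one. By exchangeability and independence, the expected update at time $t$ depends only on which of the $r$ gaps between these times, if any, contains the boundary between the two epochs.

The first gap contains the boundary for $a$ values of $t$, and then the expectation is $\bar y\,\overline K$. Each of the other $r-1$ gaps contains it for $b$ values of $t$. For the remaining $k-a-(r-1)b$ values, the expectation is $\widehat K$. Adding these up gives \eqref{affine}.
\end{proof}

Since \eqref{affine} is affine in $(a,b)$, linear combinations of preconditioners can imitate the spacing $b=0$, at which the term $C_K$ disappears.

\begin{lemma}\label{lem:correct}
Let $K\colon\R^r\to\R$ be locally Lipschitz and neutral, with $r\ge2$. There is a symmetric, locally Lipschitz $\phi\colon\R^{r-1}\to\R$ with
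\begin{equation}\label{phieq}
    (SK)^{\rm sym}(u)=\sum_{i=1}^ru_i\phi(u_{-i}).
\end{equation}
For an integer $J\ge1$, let
\[
\begin{aligned}
    \Pi_J\colonequals K[1,1]&+\frac1J\bigl(K[1,1]-K[1,1+J]\bigr)\\
    &+\frac{r-1}J\bigl(K[1+J,1]-K[1,1]\bigr)+\frac rJ\bigl(\phi[1,1]-\phi[1+J,1]\bigr).
\end{aligned}
\]
Then $p_{\Pi_J}=p_K$. Under reshuffling with $k\ge r(J+1)$, the delayed rule with preconditioner $\Pi_J$ has drift
\begin{equation}\label{gendrift}
    \Phi(y)=\bar y\Big(\overline K+\frac rk\bigl(\overline K-\overline\phi\bigr)\Big).
\end{equation}
\end{lemma}

\begin{proof}
Lemma \ref{lem:divide}, applied to $SK$, gives $\phi$. On i.i.d.\ inputs, each of the three differences in $\Pi_J$ has mean zero, so $p_{\Pi_J}=p_K$. Under reshuffling, \eqref{phieq} and exchangeability give $\overline{SK}=r\widehat\phi$. Applying Lemma \ref{lem:affine} to $K$ and to $\phi$,
\[
    k\Phi(y)=k\widehat K+r(\bar y\,\overline K-\widehat K)-r(\bar y\,\overline\phi-\widehat\phi)
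    \stackrel{\eqref{hat}}{=}\bar y\bigl((k+r)\overline K-r\overline\phi\bigr).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:class}]
Every centered $\mu$ is a limit of centered measures with rational masses: perturb the masses, then translate the atoms. Such a measure is the empirical measure of some $y\in\R^N$, for arbitrarily large $N$. In the i.i.d.\ order with $B=1$, the drift $\Phi(y)$ is the value of $p_F$ at the empirical measure of $y$. So (i) follows from Lemma \ref{lem:divide} and continuity.

In (ii), clearly (c) implies (a). Lemma \ref{lem:correct} shows that (b) implies (c), after adding a dummy variable if $r=1$.

Assume (a), and regard $F$ as a function of $L\ge2$ variables. Let $P$ be given by Lemma \ref{lem:divide}. Then $m\cdot p_P=m\cdot p_K$, so $p_P=p_K$ by continuity, and it suffices to show that $P$ is neutral. Fix a centered $\mu$ with rational masses, let $y\in\R^N$ have empirical measure $\mu$, and let $N\to\infty$. Any $L$ consecutive inputs converge in law to $\mu^{\otimes L}$. So the expected update at each of the first $L-1$ steps of an epoch tends to $p_F(\mu)=0$. At each of the other $N-L+1$ steps, it equals $\widehat P$, by exchangeability and \eqref{divide}. Therefore
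\[
    0=N\Phi(y)=(N-L+1)\widehat P+o(1)\stackrel{\eqref{hat}}{=}-\overline{SP}+o(1)=-p_{SP}(\mu)+o(1).
\]
By continuity, $p_{SP}$ vanishes at every centered $\mu$. This proves (b).
\end{proof}

\begin{remark}\label{rem:sharp}
Two features of \eqref{rule} are forced. Let $F$ have a finite window and be unbiased under reshuffling, for $B=1$ and all large $N$. Letting $N\to\infty$ shows that $p_F$ vanishes on centered measures, so the proof above applies to $F$.

First, two past gradients are needed. If $F=F(u_0,u_1)$, then $P$ is a neutral function of one variable. Lemma \ref{lem:divide} gives $sP(s)=cs$, so $F(s,s)=cs$ and $F$ is not adaptive.

Second, the update must be unbounded. If $F$ is bounded and $y=(-(N-1)s,s,\ldots,s)$, then $0=N\Phi(y)=NF(s,\ldots,s)+O(1)$. So $F(s,\ldots,s)=0$ for every $s$.
\end{remark}

\section{RMSProp}\label{secrms}

The preconditioner \eqref{rule} normalizes by single gradients. We now give explicit versions that use a root mean square over a longer window. The device is to append to the window one artificial gradient that makes its sum zero. For $r\ge2$ and $\eps>0$, let
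\[
    \phi(u_1,\ldots,u_{r-1})\colonequals\Big(\eps^2+\frac{u_1^2+\cdots+u_{r-1}^2+(u_1+\cdots+u_{r-1})^2}r\Big)^{-1/2},
\]
and for $u\in\R^r$ let $P(u)\colonequals\sum_{i=1}^ru_i\phi(u_{-i})/S(u)$. For $r=2$, these are the functions $Q$ and $P$ of Section \ref{secdrift}.

\begin{theorem}[RMSProp for reshuffling]
The function $P$ extends smoothly to $\R^r$. The conclusions of Theorem \ref{thm:main} hold for the preconditioner
\[
    \Pi\colonequals2P[r,1]-P[r,2]+\phi[1,1]-\phi[r+1,1]
\]
in the i.i.d.\ order, and under reshuffling whenever $N/B\ge3r-2$.
\end{theorem}

\begin{proof}
Writing $S=S(u)$, we have
\[
    \phi(u_{-i})=\Big(\eps^2+\frac{|u|^2+S^2-2Su_i}r\Big)^{-1/2}.
\]
If $S=0$, this does not depend on $i$. So the smooth numerator of $P$ vanishes on the hyperplane $S=0$, and $P$ is smooth. If $S\ne0$, then $\phi(u_{-i})$ increases with $u_i/S$, and the numbers $u_i/S$ sum to one. Chebyshev's sum inequality gives $P(u)\ge\frac1r\sum_i\phi(u_{-i})$. Hence $\overline P\ge\overline\phi$ and $p_P\ge p_\phi$.

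By construction, \eqref{phieq} holds with $K=P$. By Lemma \ref{lem:affine}, the drift under reshuffling satisfies
\[
    k\Phi(y)=k\widehat P+r(\bar y\,\overline P-\widehat P)-r(\bar y\,\overline\phi-\widehat\phi).
\]
As in Lemma \ref{lem:correct}, this is \eqref{gendrift} with $K=P$, so $\bar y\,\Phi(y)\ge\overline\phi\,\bar y^2$. In the i.i.d.\ order, we use $p_\Pi=p_P\ge p_\phi$ instead. Since $\phi$ has a positive minimum on $[-G,G]^{r-1}$, condition \eqref{sign} holds in both cases, and Theorem \ref{thm:conv} applies.
\end{proof}

\section{ADOPT}\label{secadopt}

\begin{proof}[Proof of Theorem \ref{thm:adopt}(i)]
Let $\lambda\colonequals\max(1,\eps)$ and $y\colonequals\lambda(N-1,-1,\ldots,-1)$. For $N=3$ and $\eps\le1$, these are the slopes $2,-1,-1$ of \cite{hm}. Let $I\in\{1,\ldots,N\}$ be the position of the large entry in the current epoch. Let $K_t\colonequals K(\xi_{t-1},\xi_{t-2},\ldots)$, with $K$ as in \eqref{adoptdef}. Since $\xi_t=\lambda(N1_{\{I=t\}}-1)$,
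\[
    \E[\xi_tK_t]=\frac\lambda N\sum_{j=1}^N\bigl(\E[K_t\mid I=t]-\E[K_t\mid I=j]\bigr),\qquad1\le t\le N.
\]
Here $v\ge\lambda^2\ge\eps^2$, so $K_t=v^{-1/2}$. The terms with $j\ge t$ vanish. The terms with $j<t$ are nonnegative, since an earlier appearance of the large entry can only increase $v$. If $t\ge2$, the term $j=t-1$ is positive, because $N-1>1$ and $\beta_2<1$. So $\Phi(y)>0$, and Lemma \ref{lem:biased} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:adopt}(ii)]
All uniform estimates below are over sequences bounded by $G$. By \eqref{short} and compactness, $K_0$ has a positive minimum there, and we may assume that $2\eta$ is smaller than this minimum. By \eqref{short} again, there is a finite-window truncation $K_1$ of $K_0$ with $|K_1-K_0|\le\eta/4$.

\textbf{Step 1. Approximating the mean step size.} Let $m_j(\mu)\colonequals\int s^j\,d\mu(s)$ for $j\ge0$. At a centered $\mu$, the derivative of $m_j$ under exponential tilting is $m_{j+1}$. Let $\mathcal N$ be the set of polynomials in the moments whose derivative under tilting vanishes at every centered $\mu$. By the product rule, $\mathcal N$ is an algebra. It contains the constants, and for every $j\ge0$ it contains
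\[
    m_1^2m_j\qquad\text{and}\qquad m_2^2m_j-m_1(2m_3m_j+m_2m_{j+1}).
\]

These functions separate the probability measures on $[-G,G]$. Indeed, suppose that two measures agree on all of them. Then they have the same $m_1^2$. If it is nonzero, the first family shows that all moments agree. If it is zero, the second family shows that they have the same $m_2$. Then either $m_2\ne0$ and all moments agree, or both measures are the point mass at $0$.

The probability measures on $[-G,G]$ form a compact space in the weak topology, and $p_{K_1}$ is continuous on it. By the Stone--Weierstrass theorem, there is $p\in\mathcal N$ with $|p-p_{K_1}|\le\eta/4$ on this space.

\textbf{Step 2. Approximating the preconditioner.} We can write $p-p_{K_1}=p_\Delta$ for a locally Lipschitz function $\Delta$ of some number $j$ of variables. For $r$ large, let $\Delta_r(u_1,\ldots,u_r)$ be the average of $\Delta$ over all ordered $j$-tuples of distinct indices. Then $p_{\Delta_r}=p_\Delta$. Also, $\Delta_r(u)$ is within $O(1/r)$ of the value of $p_\Delta$ at the empirical measure of $u$, since only a fraction $O(1/r)$ of all $j$-tuples repeat an index.

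Fix $r\ge2$, at least as large as the window of $K_1$, such that $|\Delta_r|\le\eta/2$. Then $K\colonequals K_1+\Delta_r$ satisfies $p_K=p$, so it is neutral. Moreover $|K-K_0|\le3\eta/4$, so $K\ge\eta$.

\textbf{Step 3. Removing the bias.} Apply Lemma \ref{lem:correct} to $K$. We have $|\Pi_J-K[1,1]|=O(1/J)$, so $\Pi\colonequals\Pi_J$ is within $\eta$ of $K_0$ for $J$ large. Choose $L\ge r(J+1)$ so large that $r(\max|K|+\max|\phi|)/L\le\eta/2$. For $k\ge L$, formula \eqref{gendrift} gives \eqref{sign} with $w=\eta/2$. In the i.i.d.\ order, \eqref{sign} follows from $p_\Pi=p_K\ge\eta$. Theorem \ref{thm:conv} completes the proof.
\end{proof}

\end{document}
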